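# On the Minimax Regret for Online Learning with Noisy Side Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor logarithmic in the number $K$ of actions, the minimax regret of adversarial online learning with noisy or randomly erased side observations. The feedback is described by a matrix $W\in[0,1]^{K\times K}$ of precisions or observation probabilities. Kocák, Neu, and Valko proved a regret bound of $\widetilde O(\sqrt{\alpha^*T})$, where $\alpha^*$ is the effective independence number, and asked whether $\alpha^*$ characterizes the minimax regret. We show that it does not. The right quantity is the capacity $\kappa=1/\min_\rho\rho^\top W\rho$, where $\rho$ ranges over probability vectors, and it can be as small as $O(\sqrt{\alpha^*})$. For every symmetric $W$ with unit diagonal and every $T\ge\kappa^3$, the minimax regret lies between $\Omega(\sqrt{\kappa T})$ and $O\big(\sqrt{\kappa T(1+\ln(K/\kappa))}\big)$. Without symmetry, the logarithm moves outside the square root. These bounds follow from a formula that applies to every matrix and every horizon. The upper bound uses FTRL with a tuned Tsallis entropy and a new weighted bound on its variance term. For erasures, we also attain regret $\widetilde O(\sqrt{\kappa T})$ without knowing $W$.

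## 1 Introduction

In online learning with a feedback graph [16], playing an action reveals the exact losses of its neighbours. For graphs with self-loops and long horizons, the minimax regret is $\widetilde\Theta(\sqrt{\alpha T})$, where $\alpha$ is the independence number [1]. Side observations, however, are seldom exact. They may be corrupted by noise whose level depends on the pair of actions [11, 19], or arrive only with some probability [8]. In both cases the graph becomes a matrix $W$, whose entry $W(j,i)\in[0,1]$ measures how much playing $j$ reveals about $i$.

The adversarial bounds of [8, 11] reduce this problem to the unweighted one by discarding weak edges. Given edge weights $s(j,i)$, let $\alpha(\theta)$ be the independence number of the graph formed by the edges of weight at least $\theta$. Kocák, Neu, and Valko [11] obtain regret $\widetilde O(\sqrt{\alpha^*T})$, where
$$\alpha^*=\min_{0<\theta\le1}\alpha(\theta)/\theta^2$$
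is the *effective independence number*. Matching lower bounds were known only in special cases. Whether $\alpha^*$ characterizes the minimax regret in general is left open in [11, Section 7].

We answer this question negatively and identify the correct quantity. Let $\bar W$ be $W$ with each diagonal entry replaced by $\max\{W(i,i),\min_{j\ne i}W(j,i)\}$, and define
$$\Phi_T(W)=\max_{\rho\in\Delta_K}\ \min\left\{T,\ \sqrt{\frac{T}{\rho^\top\bar W\rho}},\ \left(\frac{T^2}{\|W\rho\|_\infty}\right)^{1/3}\right\},\tag{1}$$
where $\Delta_K$ is the probability simplex. Theorems 1 and 4 show that, for every $W$ and every $T$, the minimax regret satisfies
$$\tfrac1{288}\,\Phi_T(W)\ \le\ R_T^*(W)\ \le\ 81\,(2+\ln K)\,\Phi_T(W).$$
In the setting of [11], the diagonal of $W$ equals one. Then $\Phi_T=\sqrt{\kappa T}$ for $T\ge\kappa^3$, and the logarithmic factor improves to $2+\ln(K/\kappa)$, or to its square root when $W$ is symmetric. There are instances with $\alpha^*=K$ and $\kappa\le2\sqrt K$, so the improvement over [11] can be polynomial.

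Our upper bound builds on an idea of Eldowa, Esposito, Cesari, and Cesa-Bianchi [7]. For unweighted undirected graphs, they bound the variance term of FTRL with $q$-Tsallis entropy by $\alpha^q$, and then tune $q$ to the ratio $K/\alpha$. Their proof constructs an independent set greedily, which is not available for a general matrix. However, their inequality is tight at the same distribution for every $q$, and that distribution also minimizes $\rho^\top W\rho$. This suggests replacing $\alpha$ with $\kappa$. Lemma 1 proves the resulting inequality, and extends it to asymmetric matrices and to learners that explore.

Theorem 2 covers changing matrices that are disclosed only after each action, as in [11]. Theorem 3 covers erasures whose probabilities are never disclosed, as in [8].

### 1.1 Additional related work

Wu, György, and Szepesvári [19] study Gaussian side observations with stochastic losses. They give general instance-dependent lower bounds, and algorithms for the case in which all finite variances are equal. Esposito et al. [8] study erasures with unknown probabilities. Their bounds involve independence and domination numbers of thresholded graphs.

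For unweighted graphs with self-loops, Kocák and Carpentier [10] characterize the minimax regret at every horizon up to polylogarithmic factors. They already use exploration that depends on the current weights, and hard instances that separate plausible actions from costly informative ones. Exploration by optimization [14] and the decision-estimation coefficient [9] give variational bounds for much more general feedback, but do not evaluate them for the present problem.

The identity $\kappa=\alpha$ for undirected graphs is the Motzkin–Straus theorem [17]. For symmetric matrices, $\kappa$ is the maximum diversity studied by Leinster and Meckes [15], and the case $\varepsilon=0$ of Lemma 1(b) follows from their work. Our exploration distribution solves a program of Eisenberg–Gale type [6].

## 2 Problem Setting

There are $K\ge2$ actions and $T$ rounds. The environment fixes losses $\ell_1,\dots,\ell_T\in[0,1]^K$ in advance. Unless stated otherwise, the learner knows $T$ and $W\in[0,1]^{K\times K}$.

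> **Online Protocol.** In round $t$, the learner picks $I_t$ and incurs loss $\ell_t(I_t)$. For each action $i$, with $w=W(I_t,i)$, it then observes:
> - in the *noise model*, $\ell_t(i)+\sqrt{1/w-1}\;\xi_t(i)$, or nothing if $w=0$;
> - in the *erasure model*, $\ell_t(i)$ with probability $w$, and nothing otherwise.

The variables $\xi_t(i)$ have mean zero and variance at most one. Noise and erasures are drawn independently across rounds and actions, and independently of the learner's randomization. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\ell_t(I_t)-\min_i\sum_{t=1}^T\ell_t(i).$$
We write $R_T^*(W)$ for its infimum over learners and supremum over loss sequences and noise laws.

In [11], the learner observes $s\,\ell_t(i)+(1-s)\xi_t(i)$, where $s=s(I_t,i)$, $s(i,i)=1$, and $|\xi_t(i)|\le R$. This is the noise model with bounded noise and $W=s^2/(s^2+R^2(1-s)^2)$. For comparisons we take $R=1$, so that $s^2\le W\le2s^2$.

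Let $Y_t(i)$ be $W(I_t,i)$ times the observation in the noise model, and the observation itself in the erasure model. Set $Y_t(i)=0$ when nothing is observed. Writing $\mathbb E_t$ for expectation given the first $t-1$ rounds, both models satisfy
$$\mathbb E_t[Y_t(i)\mid I_t=j]=W(j,i)\ell_t(i),\qquad \mathbb E_t[Y_t(i)^2\mid I_t=j]\le W(j,i).\tag{2}$$

For $\varepsilon\in[0,1]$, define the *$\varepsilon$-capacity*
$$\kappa_\varepsilon(W)=\Big(\min_{\rho\in\Delta_K}\big\{\rho^\top\bar W\rho+\varepsilon\|W\rho\|_\infty\big\}\Big)^{-1},$$
with $1/0=\infty$. The *capacity* is $\kappa=\kappa_0$. If $W$ has unit diagonal, then $\bar W=W$ and $1\le\kappa\le K$.

Since all entries are at most one, $\sqrt T\le\Phi_T\le\sqrt{\kappa T}$, with equality on the right when $T\ge\kappa^3$. If $\Phi_T<T$, then by (1) every $\rho$ satisfies $\rho^\top\bar W\rho\ge T/\Phi_T^2$ or $\|W\rho\|_\infty\ge T^2/\Phi_T^3$. Hence
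$$\kappa_\varepsilon(W)\le\Phi_T^2/T\qquad\text{for }\varepsilon=\Phi_T/T<1.\tag{3}$$

## 3 FTRL with Tsallis Entropy for Noisy Side Observations

We use the regularizer $\psi_q(x)=\big(1-\sum_ix(i)^q\big)/(1-q)$, and modify the algorithm of [7] in two ways.

First, we add exploration directed at the actions that the current distribution observes poorly. Second, noisy estimates can be large and negative, so we truncate them and add a bias that offsets the truncation. Both devices in this second step are standard [3, 2]. As in [20, 7], an action of probability above $1/2$ is treated separately. We write $[z]_a$ for the projection of $z$ onto $[-a,a]$.

> **Algorithm 1.** Input: $q\in[1/2,1)$, $\eta>0$, $\varepsilon\in[0,1]$. In round $t$:
> 1. Let $x_t=\arg\min_{x\in\Delta_K}\ \eta\langle\sum_{s<t}\hat\ell_s,x\rangle+\psi_q(x)$, and let $y_t(i)=\min\{x_t(i),1-x_t(i)\}$.
> 2. Choose $u_t\in\Delta_K$ to maximize $\sum_iy_t(i)\ln Q_t(i)$, where $Q_t=\bar W^\top y_t+\varepsilon W^\top u_t$.
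> 3. Draw $I_t$ from $p_t=(x_t+\varepsilon u_t)/(1+\varepsilon)$.
> 4. Let $P_t=W^\top p_t$ and $r_t(i)=24\eta\,y_t(i)^{1-q}$. Let $\chi_t(i)=1$ if $x_t(i)>1/2$, and $\chi_t(i)=-1$ otherwise. Set
> $$\hat\ell_t(i)=\begin{cases}\Big[\dfrac{Y_t(i)}{P_t(i)}\Big]_{1/r_t(i)}+\chi_t(i)\dfrac{r_t(i)}{P_t(i)}&\text{if }P_t(i)\ge r_t(i),\\[2mm] \mathbb I\{\chi_t(i)=1\}&\text{otherwise.}\end{cases}$$

Lemma 2 in Appendix A shows that, for $\eta\le1/12$,
$$R_T\le\varepsilon T+\frac{K^{1-q}}{(1-q)\eta}+288\,\eta\;\mathbb E\sum_{t=1}^TB_t,\qquad B_t=\sum_i\frac{y_t(i)^{2-q}}{Q_t(i)}.\tag{4}$$
The following lemma bounds the variance term $B_t$ without discarding any edge. Let $\delta=\min_i\bar W(i,i)$.

**Lemma 1.** *Suppose that $\kappa_\varepsilon(W)\le k<\infty$. Let $y$ be a positive vector with $\|y\|_1\le1$, and let $u\in\Delta_K$ maximize $\sum_iy(i)\ln Q(i)$, where $Q=\bar W^\top y+\varepsilon W^\top u$. Then $Q$ is positive and the following hold.*

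*(a) For every $\theta>0$, $\ \sum_{i:\,Q(i)\le\theta}y(i)\le2k\theta$.*

*(b) If $W$ is symmetric, then $\sum_iy(i)/Q(i)\le2k$.*

*(c) For $q\in(0,1)$ and $1\le\alpha\le\max\{1,\delta k\}$,*
$$\sum_i\frac{y(i)^{2-q}}{Q(i)}\le2c\,k\,\alpha^{q-1},$$
*where $c=1$ if $W$ is symmetric and $c=1/(1-q)$ otherwise.*

*Proof.* Applying the definition of $\kappa_\varepsilon$ to the point mass at $i$ gives $\bar W(i,i)+\varepsilon\max_jW(j,i)>0$. Thus $Q$ is positive when $u$ is uniform, and therefore also at the maximizer.

Let $g(i)=y(i)/Q(i)$. The gradient of the objective with respect to $u$ is $\varepsilon Wg$, so optimality over the simplex gives
$$\varepsilon\|Wg\|_\infty=\varepsilon\,u^\top Wg\le\sum_ig(i)Q(i)\le1.\tag{5}$$

(a) Let $A=\{i:Q(i)\le\theta\}$ be nonempty. Put $m=\sum_{i\in A}y(i)$ and $\rho=y\mathbb I_A/m$. Then
$$\rho^\top\bar W\rho\le m^{-2}\sum_{i\in A}y(i)Q(i)\le\theta/m.$$
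Also $\rho\le\theta g/m$ coordinatewise, so (5) gives $\varepsilon\|W\rho\|_\infty\le\theta/m$. Hence $1/k\le2\theta/m$.

(b) By the arithmetic-geometric mean inequality and symmetry,
$$g^\top\bar Wg\le\sum_{i,j}\bar W(j,i)\,y(i)y(j)\,\frac{Q(i)^{-2}+Q(j)^{-2}}2=\sum_i\frac{y(i)\,(\bar W^\top y)(i)}{Q(i)^2}\le\|g\|_1.$$
Taking $\rho=g/\|g\|_1$ and using (5) yields $1/k\le2/\|g\|_1$.

(c) Order the actions so that $Q$ is nondecreasing, and let $F(i)=\sum_{j\le i}y(j)$. Part (a) gives $F(i)\le2kQ(i)$. Therefore
$$\sum_i\frac{y(i)}{Q(i)^q}\le(2k)^q\sum_i\frac{y(i)}{F(i)^q}\le(2k)^q\int_0^1z^{-q}\,dz=\frac{(2k)^q}{1-q}.$$
If $W$ is symmetric, Hölder's inequality and (b) give the better bound
$$\sum_i\frac{y(i)}{Q(i)^q}=\sum_iy(i)^{1-q}g(i)^q\le(2k)^q.$$
Finally, $y(i)\le F(i)\le2kQ(i)$ and $\delta y(i)\le Q(i)$, so $g(i)\le2k/\alpha$. It follows that
$$\sum_i\frac{y(i)^{2-q}}{Q(i)}=\sum_ig(i)^{1-q}\frac{y(i)}{Q(i)^q}\le(2k/\alpha)^{1-q}\,c\,(2k)^q.\qquad\square$$

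For an undirected graph with self-loops and $\varepsilon=0$, part (c) recovers the bound $\alpha^q$ of [7, Lemma 1] up to a factor of two. We can now tune $q$ in the same manner.

**Theorem 1.** *Let $\varepsilon\in[0,1]$ and $\max\{1,\kappa_\varepsilon(W)\}\le k<\infty$. Define*
$$\alpha=\min\{K,\max\{1,\delta k\}\},\qquad L=2+\ln(K/\alpha).$$
*Let $c=1$ if $W$ is symmetric and $c=L$ otherwise. In either feedback model, Algorithm 1 with*
$$q=1-\frac1L,\qquad \eta=\sqrt{\frac{LK^{1-q}}{288\,bT}},\qquad\text{where } b=2ck\alpha^{q-1},$$
*satisfies $R_T\le\varepsilon T+80\sqrt{cLkT}$. In particular, with $L$ computed from $k=\Phi_T^2/T$,*
$$R_T^*(W)\le81\sqrt{cL}\;\Phi_T(W).$$

*Proof.* Lemma 1(c) gives $B_t\le b$. Since $(K/\alpha)^{1/L}\le e$, our choice of $\eta$ gives
$$\frac{LK^{1-q}}\eta+288\,\eta bT=576\,\eta bT=48\sqrt{cLkT\,(K/\alpha)^{1/L}}\le80\sqrt{cLkT}.$$
If $\eta\le1/12$, the first claim follows from (4). Otherwise the displayed quantity exceeds $T$, because $\alpha\le k$ implies $b\ge2$, and the claim is trivial.

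The second claim is trivial when $\Phi_T=T$. Otherwise it follows from the first claim and (3). $\square$

## 4 Adapting to Unknown Matrices

With $\varepsilon=0$, Algorithm 1 needs the matrix only after choosing its action. It therefore applies to the changing matrices of [11]. Capacities are NP-hard to compute, since they include independence numbers. A doubling scheme like that of [7, Section 4] avoids computing them.

**Theorem 2.** *Let $W_1,\dots,W_T$ be matrices with unit diagonal, fixed in advance, where $W_t$ governs round $t$ and is disclosed after $I_t$ is chosen. Let $\bar\kappa=\frac1T\sum_t\kappa(W_t)$. There is an algorithm that, given only $K$ and $T$, achieves*
$$R_T=O\Big(\sqrt{\bar\kappa T}\,\big(1+\ln(K/\bar\kappa)\big)\Big).$$
*If the matrices are known to be symmetric, the bound improves to $O\big(\sqrt{\bar\kappa T(1+\ln(K/\bar\kappa))}\big)$.*

Now consider erasures with a fixed matrix that is never disclosed. The learner cannot compute importance weights. Instead, Algorithm 2 keeps charging each action its most recently observed loss, with a small discount. An observation of action $i$ is then reused for about $1/P_t(i)$ rounds. Waiting times also replace importance weights in geometric resampling [18], and the discount plays the role of implicit exploration [12].

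> **Algorithm 2.** For $\eta=1,\frac12,\frac14,\dots$, start a new run with $x_1$ uniform and $z_1=a_1=0$. In round $t$ of the run:
> 1. Draw $I_t$ from $x_t$.
> 2. If action $i$ is observed, set $(z_{t+1}(i),a_{t+1}(i))=e^{-\eta}(\ell_t(i),1)$. Otherwise set it to $e^{-\eta}(z_t(i),a_t(i))$.
> 3. Set $x_{t+1}(i)\propto x_t(i)e^{-\eta z_t(i)}$.
> 4. End the run if $S_t=\sum_{s\le t}\langle x_s,\mathbf 1-a_s\rangle\ge(\ln K)/\eta$.

**Theorem 3.** *In the erasure model, suppose that $W=\bar W$ and $\kappa(W)<\infty$, as holds for every matrix with unit diagonal. Algorithm 2, which knows neither $W$ nor $T$, satisfies*
$$R_T=O\big(\sqrt{\kappa T\ln K\,\ln(1+T)}\big).$$
*If $W$ is symmetric, then $R_T=O(\sqrt{\kappa T\ln K})$.*

The proof bounds the regret of a run in terms of the observable quantity $S_t$, and then bounds the growth of $S_t$ by Lemma 1. Both theorems are proved in Appendix B.

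## 5 A Lower Bound for Every Matrix and Every Horizon

**Theorem 4.** *In both feedback models, for all $K\ge2$, $W\in[0,1]^{K\times K}$, and $T\ge1$,*
$$R_T^*(W)\ge\Phi_T(W)/288.$$
*In the noise model, this holds for standard Gaussian noise and also for a fixed noise law supported on $[-1,1]$.*

The proof, in Appendix C, hides a slightly better action according to the maximizer $\rho$ in (1). Playing plausible actions reveals information at rate about $\rho^\top\bar W\rho$. Any other action reveals information at rate at most about $\|W\rho\|_\infty$, and incurs constant regret. These two ways of learning give the two nontrivial terms of (1).

Combining Theorem 4 with Theorem 1 for $\varepsilon=0$ gives the characterization asked for in [11].

**Corollary 1.** *If $W$ has unit diagonal and $T\ge\kappa^3$, then*
$$\tfrac1{288}\sqrt{\kappa T}\le R_T^*(W)\le80\sqrt{\kappa T}\,\big(2+\ln(K/\kappa)\big)^\beta,$$
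*where $\beta=1/2$ for symmetric $W$ and $\beta=1$ otherwise. The upper bound holds for all $T$.*

To see that $\alpha^*$ is not the right quantity, take $K=m+m^2$ with $m\ge2$. Let $m$ actions be isolated, and join every pair of the remaining $m^2$ actions with weight $s=1/\sqrt m$.

For $\theta>1/\sqrt m$ we have $\alpha(\theta)=K$. For smaller $\theta$ we have $\alpha(\theta)/\theta^2\ge(m+1)m=K$. Thus $\alpha^*=K$, as if there were no side observations.

On the other hand, if $\rho$ puts mass $\lambda$ on the isolated actions, then
$$\rho^\top W\rho\ge\frac{\lambda^2}m+\frac{(1-\lambda)^2}m\ge\frac1{2m}.$$
Hence $\kappa\le2\sqrt K$. The minimax regret is $O(K^{1/4}\sqrt{T\ln K})$ for every $T$, whereas $\sqrt{\alpha^*T}=\sqrt{KT}$. Appendix D shows that this quadratic separation between $\kappa$ and $\alpha^*$ is the largest possible, and that action-dependent thresholds do not remove it.

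For symmetric matrices, neither bound in Corollary 1 can be improved in general using only $K$, $\kappa$, and $T$. A disjoint union of $\kappa$ cliques of sizes $m_1,\dots,m_\kappa$ has minimax regret of order $\sqrt{T\sum_j\ln(1+m_j)}$ for large $T$ [5]. Equal sizes match the upper bound. One large clique and $\kappa-1$ singletons match the lower bound whenever $\kappa\ge\ln K$.

## 6 Conclusions and Future Work

Formula (1) gives the minimax regret for noisy or erased side observations within a factor $O(\ln K)$, for all matrices and horizons. At long horizons, the capacity takes the role that the independence number has for unweighted graphs.

We have not determined the exact logarithmic factor for each individual matrix. We also leave open the minimax regret for unknown noise levels, and for unknown erasure probabilities at short horizons, where the learner must first locate the informative actions.

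## References

[1] N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren. Online learning with feedback graphs: Beyond bandits. *COLT*, 2015.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[3] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[5] H. Chen, Y. He, and C. Zhang. On interpolating experts and multi-armed bandits. *ICML*, 2024.

[6] E. Eisenberg and D. Gale. Consensus of subjective probabilities: The pari-mutuel method. *Ann. Math. Statist.*, 1959.

[7] K. Eldowa, E. Esposito, T. Cesari, and N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. *NeurIPS*, 2023.

[8] E. Esposito, F. Fusco, D. van der Hoeven, and N. Cesa-Bianchi. Learning on the edge: Online learning with stochastic feedback graphs. *NeurIPS*, 2022.

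[9] D. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.

[10] T. Kocák and A. Carpentier. Online learning with feedback graphs: The true shape of regret. *ICML*, 2023.

[11] T. Kocák, G. Neu, and M. Valko. Online learning with noisy side observations. *AISTATS*, 2016. arXiv:2604.13740.

[12] T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.

[13] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[14] T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.

[15] T. Leinster and M. Meckes. Maximizing diversity in biology and beyond. *Entropy*, 2016.

[16] S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. *NeurIPS*, 2011.

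[17] T. Motzkin and E. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 1965.

[18] G. Neu and G. Bartók. An efficient algorithm for learning with semi-bandit feedback. *ALT*, 2013.

[19] Y. Wu, A. György, and C. Szepesvári. Online learning with Gaussian payoffs and side observations. *NeurIPS*, 2015.

[20] J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. *NeurIPS*, 2019.

## A Auxiliary Results

**Lemma 2.** *Run Algorithm 1 with $\eta\le1/12$, possibly with a different matrix in each round, and suppose that every $Q_t$ is positive. For every action $i^*$ and every stopping time $\tau\le T$,*
$$\mathbb E\sum_{t\le\tau}\big(\ell_t(I_t)-\ell_t(i^*)\big)\le\varepsilon T+\frac{K^{1-q}}{(1-q)\eta}+288\,\eta\;\mathbb E\sum_{t\le\tau}B_t.$$

*Proof.* The iterates $x_t$ lie in the relative interior of the simplex, so $y_t$ is positive. We omit the index $t$ when considering a single round.

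*Observation probabilities.* Since $y\le x$ and $y(i)\le1-x(i)$,
$$(\bar W^\top y)(i)\le(W^\top x)(i)+(1-x(i))\min_{j\ne i}W(j,i)\le2(W^\top x)(i).$$
As $\varepsilon\le1$, this gives $Q(i)/4\le P(i)\le1$.

*Estimates.* We claim that
$$0\le\chi(i)\big(\mathbb E_t\hat\ell(i)-\ell(i)\big)\le\frac{2r(i)}{P(i)},\qquad\mathbb E_t\hat\ell(i)^2\le\frac4{P(i)},\qquad\eta\,y(i)^{1-q}|\hat\ell(i)|\le\frac1{12}.\tag{6}$$
If $P(i)<r(i)$, these are immediate. Otherwise let $X=Y(i)/P(i)$. By (2), $X$ has mean $\ell(i)$ and second moment at most $1/P(i)$. Since $(|X|-1/r)_+\le rX^2/4$, truncation changes the mean by at most $r(i)/(4P(i))$. This proves the first claim. The other two follow from $r(i)/P(i)\le1\le\min\{1/P(i),1/r(i)\}$.

Let $e^*$ be the indicator vector of $i^*$. If $\chi(i)=-1$, then $x(i)-e^*(i)\le y(i)$. If $\chi(i)=1$, then $e^*(i)-x(i)\le y(i)$. Hence (6) gives
$$\langle x-e^*,\ell-\mathbb E_t\hat\ell\rangle\le\sum_i\frac{2y(i)r(i)}{P(i)}=48\eta\sum_i\frac{y(i)^{2-q}}{P(i)}.\tag{7}$$

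*Stability.* Let $D$ be the Bregman divergence of $\psi_q$. The standard FTRL inequality [13, Theorem 28.5] gives, on every sample path,
$$\sum_{t\le\tau}\langle x_t-e^*,\hat\ell_t\rangle\le\frac{K^{1-q}}{(1-q)\eta}+\sum_{t\le\tau}\Big(\langle x_t-x_{t+1},\hat\ell_t\rangle-\frac{D(x_{t+1},x_t)}\eta\Big).\tag{8}$$
The divergence is a sum of scalar terms $d(w,x)$. For $0<w\le2x$, their second derivative in $w$ is $qw^{q-2}\ge x^{q-2}/6$.

Suppose that $\eta x^{1-q}|v|\le1/6$. The concave function $w\mapsto(x-w)v-d(w,x)/\eta$ then has nonpositive derivative at $2x$. Its maximum over $w\ge0$ is thus attained in $[0,2x]$, and is at most
$$\max_w\Big\{(x-w)v-\frac{x^{q-2}(w-x)^2}{12\eta}\Big\}=3\eta\,x^{2-q}v^2.$$

If no coordinate of $x_t$ exceeds $1/2$, apply this bound with $v=\hat\ell(i)$ for each $i$. If $x(j)>1/2$, apply it with $v=\hat\ell(i)-\hat\ell(j)$. This shift leaves the summand in (8) unchanged, and the condition on $v$ follows from (6) because $x(i)=y(i)\le y(j)$ for $i\ne j$. Moreover, $\sum_{i\ne j}x(i)^{2-q}\le y(j)^{2-q}$.

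In both cases the summand in (8) is at most $6\eta\sum_iy(i)^{2-q}\hat\ell(i)^2$. By (6), its conditional expectation is at most $24\eta\sum_iy(i)^{2-q}/P(i)$.

Finally, $\langle p_t,\ell_t\rangle\le\langle x_t,\ell_t\rangle+\varepsilon$, and the event $\{t\le\tau\}$ is determined before round $t$. Adding (7), taking expectations, and using $P\ge Q/4$ completes the proof. $\square$

## B Proofs of Section 4

### Proof of Theorem 2

For $j=0,1,\dots$, run Algorithm 1 with $\varepsilon=0$ and the parameters of Theorem 1 for $k=2^j$ and $\delta=1$. Denote these parameters by $q_j,L_j,c_j,b_j$. End run $j$ after the first round in which the sum of $B_t$ over the run exceeds $b_jT$.

The quantity $B_t$ depends only on $x_t$ and $W_t$, so it is determined before $I_t$ is drawn. Lemma 2 therefore applies to the rounds of the run preceding the one that exceeds the budget. That last round costs at most one. By the calculation in Theorem 1, the expected regret of run $j$, given its starting history, is at most
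$$80\sqrt{c_jL_j2^jT}+1\le81\sqrt{2^jT}\,L_j^\beta,$$
where $\beta=1/2$ in the symmetric case and $\beta=1$ otherwise.

Lemma 1(c), with $k=\alpha=\kappa(W_t)$, gives $B_t\le2c_j\kappa(W_t)^{q_j}$. By concavity, the sum over any run is at most $2c_jT\bar\kappa^{q_j}$. Since $b_j\ge2c_j2^{jq_j}$, run $n=\lceil\log_2\bar\kappa\rceil$ never exceeds its budget.

Let $\bar L=2+\ln(K/\bar\kappa)$. For $j\le n$ we have $L_j\le(1+n-j)\bar L$. Therefore
$$R_T\le81\sqrt{2\bar\kappa T}\;\bar L^\beta\sum_{m\ge0}(1+m)2^{-m/2}=O\big(\sqrt{\bar\kappa T}\,\bar L^\beta\big).\qquad\square$$

### Proof of Theorem 3

Condition on the history at the start of a run with parameter $\eta$, and number its rounds $1,\dots,\tau$. Let $P_t=W^\top x_t$, which is positive because $W$ has positive diagonal. Let $e^*$ be the indicator vector of the best action over the whole game.

*Regret of one run.* For a deterministic sequence $f_t\in[0,1]^K$, let $z_t^f$ be obtained from the recursion for $z_t$ with $f$ in place of $\ell$. Then $z^\ell=z$, $z^{\mathbf 1}=a$, $z^{\mathbf 1-\ell}=a-z$, and
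$$\mathbb E_t\,z^f_{t+1}(i)=e^{-\eta}\Big(z_t^f(i)+P_t(i)\big(f_t(i)-z_t^f(i)\big)\Big).\tag{9}$$

Take either $v_t=e^*$ for all $t$ or $v_t=x_t$ for all $t$, and put $h_t(i)=v_t(i)/P_t(i)$. Each unnormalized weight is multiplied by a factor in $[e^{-\eta},1]$ in each round. In both cases, this implies $h_{t+1}\le e^\eta h_t$. By (9),
$$\mathbb E_t\langle h_{t+1},z^f_{t+1}\rangle\le\langle h_t,z_t^f\rangle+\langle v_t,f_t-z_t^f\rangle.$$
The potential $\langle h_t,z_t^f\rangle$ is nonnegative and starts at zero, so $\mathbb E\sum_{t\le\tau}\langle v_t,f_t-z_t^f\rangle\ge0$. The choices $(v,f)=(e^*,\ell)$ and $(v,f)=(x,\mathbf 1-\ell)$ give
$$\mathbb E\sum_{t\le\tau}\langle e^*,z_t-\ell_t\rangle\le0,\qquad\mathbb E\sum_{t\le\tau}\langle x_t,\ell_t-z_t\rangle\le\mathbb ES_\tau.$$

Since $z_t\in[0,1]^K$, the exponential weights bound [4, Theorem 2.2] gives
$$\sum_{t\le\tau}\langle x_t-e^*,z_t\rangle\le\frac{\ln K}\eta+\frac{\eta\tau}8.$$
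We have $1-a_t(i)\ge1-e^{-\eta}\ge\eta/2$, so $\eta\tau/8\le S_\tau/4$. The stopping rule gives $S_\tau\le(\ln K)/\eta+1$. Adding these bounds, the expected regret of the run is at most $5(\ln K)/\eta$.

*Probability of a restart.* Since $S_\tau\le T$, a restart is impossible if $\eta T<1/2$. Assume that $\eta T\ge1/2$, and redefine $h_t(i)=x_t(i)/(P_t(i)+\eta)$.

Apply Lemma 1 with $y=x_t$, $\varepsilon=0$, and $k=\kappa$. If $W$ is symmetric, part (b) gives $\|h_t\|_1\le G:=2\kappa$. In general, part (a) and the ordering used in part (c) give
$$\|h_t\|_1\le\int_0^1\frac{dz}{z/(2\kappa)+\eta}=2\kappa\ln\Big(1+\frac1{2\kappa\eta}\Big)\le G:=2\kappa\ln(1+T).$$

Writing $P_t(i)+\eta=\sum_jx_t(j)(W(j,i)+\eta)$ shows that $h_{t+1}\ge e^{-\eta}h_t$. Let $U_t=\langle h_t,a_t\rangle\in[0,G]$. By (9) and the identity $h_t(i)P_t(i)=x_t(i)-\eta h_t(i)$,
$$e^{2\eta}\,\mathbb E_tU_{t+1}\ge U_t+\langle x_t,\mathbf 1-a_t\rangle-\eta G.$$
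Summing over $t\le\tau$ yields
$$\mathbb ES_\tau\le G+(e^{2\eta}-1+\eta)GT\le10\,\eta GT.$$
By Markov's inequality, the run ends in a restart with probability at most $A\eta^2$, where $A=10GT/\ln K$.

*Summing over runs.* Run $j+1$ takes place only if run $j$ ends in a restart. Hence
$$R_T\le5\ln K\,\Big(1+\sum_{j\ge0}2^{j+1}\min\{1,A4^{-j}\}\Big)\le5\ln K+40\sqrt{10\,GT\ln K}.$$
Together with $R_T\le T$, this gives $R_T=O(\sqrt{GT\ln K})$. $\square$

## C Proof of the Lower Bound

We use independent Bernoulli losses and the change-of-measure argument of [2]. A lower bound on the expected regret against the action of smallest mean implies the same bound for some deterministic loss sequence.

### I. Information in one observation

Consider an observation of quality $w$ of a Bernoulli loss. We claim that the KL divergence from its law at mean $1/2$ to its law at mean $1/2\pm\gamma$, for $\gamma\le1/4$, is at most
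$$36\,w\gamma^2.\tag{10}$$
For erasures, and for noise with $w\in\{0,1\}$, the divergence is $w$ times a Bernoulli divergence, which is at most $16\gamma^2/3$.

Otherwise let $\sigma^2=1/w-1$. Let the noise density $f$ be standard Gaussian, or let $f(z)=\cos^2(\pi z/2)$ on $[-1,1]$. In both cases $\sqrt f$ is absolutely continuous and $\int((\sqrt f)')^2\le\pi^2/4$. Let $f_0$ and $f_1$ be the densities of the observation given loss $0$ and loss $1$. They are translates of each other, so
$$\int\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le\min\Big\{2,\frac{\pi^2}{4\sigma^2}\Big\}\le\frac{2+\pi^2/4}{1+\sigma^2}\le4.5\,w.$$
The KL divergence is at most the $\chi^2$ divergence, which is at most
$$4\gamma^2\int\frac{(f_1-f_0)^2}{f_0+f_1}\le8\gamma^2\int\big(\sqrt{f_1}-\sqrt{f_0}\big)^2.$$
This proves (10).

### II. The hard instances

Let $\rho$ attain the maximum in (1). Put $a=\rho^\top\bar W\rho$, $d=\|W\rho\|_\infty$, and $\gamma=\Phi_T/(72T)$. Then
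$$\gamma\le1/72,\qquad aT\gamma^2\le72^{-2},\qquad dT\gamma^3\le72^{-3}.\tag{11}$$

We choose a set $S$ of actions below. In the null environment, actions in $S$ have mean loss $1/2$, and all other actions have loss $1$. A random alternative environment changes the mean of one action $J\in S$ by $\pm\gamma$.

*Case 1: $\rho(i)\le1/4$ for all $i$.* Let $S=\{j:(W\rho)(j)\le2a\}$. Since $\sum_j\rho(j)(W\rho)(j)\le a$, we have $\rho(S)\ge1/2$. Draw $J$ from $\rho$ conditioned on $S$, and lower its mean by $\gamma$.

*Case 2: $\rho(i)>1/4$ for some $i$.* Then $\bar W(i,i)\le16a$ and $\max_jW(j,i)\le4d$. Choose $i'\ne i$ minimizing $W(i',i)$, and let $S=\{i,i'\}$ and $J=i$. Raise or lower the mean of $i$ by $\gamma$, each with probability $1/2$.

In both cases, the alternative has a unique best action $J^*$, and every other action has gap at least $\gamma$. Averaging over the alternative, we have for every $j$
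$$\mathbb P(J^*=j)\le\frac12,\qquad\mathbb E\,W(j,J)\le\begin{cases}16a&\text{if }j\in S,\\4d&\text{if }j\notin S.\end{cases}\tag{12}$$

### III. Bounding the regret

Fix a learner, and let $n(j)$ be its expected number of plays of $j$ in the null environment. If $\sum_{j\notin S}n(j)\ge\gamma T$, its regret in that environment is at least $\gamma T/2$, and we are done.

Otherwise, let $\mathrm{KL}$ be the divergence from the law of the history in the null environment to its law in the alternative. The chain rule and (10)–(12) give
$$\mathbb E\,\mathrm{KL}\le36\gamma^2\sum_jn(j)\,\mathbb E\,W(j,J)\le36\big(16\,aT\gamma^2+4\,dT\gamma^3\big)\le\frac18.$$
By Pinsker's inequality, the expected number of plays of $J^*$ in the alternative is at most $n(J^*)+T\sqrt{\mathrm{KL}/2}$. By (12) and Jensen's inequality, the average of this quantity is at most $T/2+T/4$. The average regret over the alternatives is therefore at least $\gamma T/4=\Phi_T/288$. $\square$

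## D Comparison with Thresholding

**Proposition 1.** *In the model of [11] with $R=1$, we have $\kappa/2\le\alpha^*\le8\kappa^2$.*

*Proof.* The Motzkin–Straus theorem [17] states that $\min_{\rho\in\Delta_K}\rho^\top M\rho=1/\alpha$ when $M$ is the adjacency matrix, with unit diagonal, of an undirected graph of independence number $\alpha$.

Let $M$ be this matrix for the graph thresholded at $\theta$, with orientations ignored. Then $W+W^\top\ge\theta^2M$ entrywise, so $\kappa\le2\alpha(\theta)/\theta^2$.

Conversely, take $\theta^2=1/(4\kappa)$, and let $\rho$ be uniform on a maximum independent set. Since $W\le2s^2$,
$$1/\kappa\le\rho^\top W\rho\le1/\alpha(\theta)+2\theta^2.$$
Thus $\alpha(\theta)\le2\kappa$ and $\alpha^*\le8\kappa^2$. $\square$

One might try to repair $\alpha^*$ by giving each action its own threshold $\theta_i\in(0,1]$. One would keep the edge $(j,i)$ when $W(j,i)\ge\theta_i$, and take the largest value of $\sum_{i\in I}1/\theta_i$ over independent sets $I$. This quantity can also be quadratically too large.

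Arrange $m^3$ actions in $m$ rows and $m^2$ columns. For distinct actions, let $W$ equal $0$ within a column, $1/m$ within a row, and $1$ otherwise. Let the diagonal equal one.

Draw two actions independently from any $\rho$. If they lie in different columns with probability at least $1/2$, then $\rho^\top W\rho\ge1/(2m)$. Otherwise some column has mass above $1/2$, and $\rho^\top W\rho\ge\|\rho\|_2^2\ge1/(4m)$. Hence $\kappa\le4m$.

Now fix any thresholds. If at least half of them exceed $1/m$, some row contains at least $m^2/2$ such actions, and these form an independent set. Otherwise some column contains at least $m/2$ actions with $1/\theta_i\ge m$, and these also form an independent set. In either case, the thresholded quantity is at least $m^2/2\ge\kappa^2/32$.
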